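# Extreme Treatment Effects: Optimal Rates, Bootstrap Bands and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodik (2024) proposed a peaks-over-threshold method for extrapolating a dose–response function $\mu(t)$ to extreme doses. Its theory gives consistency, together with bootstrap validity in a linear model with a fixed threshold and an exact generalized Pareto tail. We develop a nonparametric theory with estimated, growing thresholds and an extreme value index of any sign. It gives minimax optimal rates and bootstrap bands that hold simultaneously at all doses beyond the data. Suppose that the treatment tail and the outcome model have smoothness $s_T$ and $s_Y$ in $d$ confounders, and that the tail becomes linear at a second-order rate $\rho$. For exponential-type tails, and for heavy tails with dose-proportional noise, the optimal rate for smooth confounding is attainable if
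$$\Big(1+\frac1{2\rho}\Big)s_T+s_Y>\frac d2,$$
and unattainable if the inequality is reversed. This is weaker than the classical requirement $s_T+s_Y>d/2$. The gain comes from combining several thresholds.

**Keywords:** causal inference, dose–response function, extreme value theory, bootstrap, minimax rate

## 1 Introduction

Many decisions depend on the effect of an exposure larger than any on record. A flood defence, for instance, must withstand rainfall that has not yet been observed. An estimate of such an effect has to extrapolate and to adjust for confounders, and only a few observations are relevant to either task.

Bodik (2024) introduced a framework in which confounding disappears and the response becomes linear as the dose grows. His procedure estimates a covariate-dependent threshold, fits a line to the exceedances and averages over the covariates. Theorem 1 of that paper collects three results:

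- Theorem D.1 gives consistency for a fixed threshold and an exact generalized Pareto (GPD) tail, assuming consistent estimators of the component functions.
- Theorem D.2 lets the threshold grow, in a linear model.
- Theorem D.3 validates the bootstrap for one conditional slope. It assumes a linear model, a fixed threshold, an exact GPD tail and a known set of exceedances.

No rate or limit law is given for a growing threshold.

Other work treats neighbouring questions. Pfister and Bühlmann (2024) bound a regression function outside the support. Buriticá and Engelke (2024) control the approximation error of an extrapolated conditional median, and Engelke et al. (2026) survey the area. For a constant linear effect under hidden confounding, Wang and Miao (2024) obtain a limit law and a bootstrap, and Bodik and Thams (2026) obtain rates that depend on the tail index. When the response is exactly linear at all doses, the average of a heterogeneous slope is a familiar semiparametric target (Graham and Pinto, 2022; Hirshberg and Wager, 2021). For the related average treatment effect, root-$n$ estimation needs total smoothness $d/2$ (Robins et al., 2009), and anything more suffices (Liu et al., 2017).

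We improve Bodik's theorem in three ways.

1. Consistency needs no GPD tail, no domain of attraction, no parametric model and no condition on the law of the confounders (Theorem 1).
2. Under a second-order condition we obtain rates, asymptotic normality and simultaneous bootstrap bands. The thresholds are estimated and may grow, the coefficients are nonparametric, and the treatment need not have a finite mean (Theorem 2).
3. The rate is minimax optimal. In the cases named in the abstract, the smoothness condition is sharp apart from its boundary (Theorem 3).

To our knowledge, the smoothness threshold and the estimator that reaches it are new. Several tools are borrowed. The ratio $Y/T$ in Theorem 1 also appears in Bodik and Thams (2026). Our local fit is the averaged gradient method of Polyak and Juditsky (1992). The product form of a projection bias is standard (Newey and Robins, 2018). Correcting a plentiful but biased sample with a scarce one recalls multilevel Monte Carlo (Giles, 2008). The lower bounds adapt the tail perturbations of Hall and Welsh (1984) and the mixtures of Robins et al. (2009).

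Section 2 fixes notation and Section 3 states the assumptions. Section 4 contains the estimators and the theorems, and Section 5 gives two examples. Appendix A proves the upper bounds and the bootstrap results. Appendix B proves optimality.

## 2 Problem statement, notation and preliminaries

We observe $n$ independent copies of $(X,T,Y)$, with confounders $X\in\mathbb R^d$, dose $T$ and outcome $Y=Y(T)$. Write
$$\mu_x(t)=\mathbb E[Y(t)\mid X=x],\qquad \mu(t)=\mathbb E\mu_X(t),\qquad m(x,t)=\mathbb E[Y\mid X=x,T=t].$$
As in Bodik (2024), all conditional laws of $T$ have the same right endpoint $\tau_R\le\infty$, and $T<\tau_R$. After translating $T$, we may take $\tau_R>1$.

For a cube $Q$, the norm $\|g\|_{C^s(Q)}$ is the largest supremum of the derivatives of order at most $\lceil s\rceil-1$, plus the largest Hölder seminorm, with exponent $s-\lceil s\rceil+1$, of those of top order. We omit $Q$ when it is $[0,1]^d$. We put $P(Q)=\mathbb P(X\in Q)$ and $\gamma_+=\max(\gamma,0)$.

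### 2.1 Extreme value theory

Let $S(t\mid x)=\mathbb P(T>t\mid X=x)$ and $\Lambda=-\log S$. Let $U_x(y)$ be the conditional quantile with exceedance probability $e^{-y}$, and define the tail scale
$$\sigma_x(y)=U_x(y+\tfrac15)-U_x(y).$$
If $T\mid X=x$ is in a max-domain of attraction with index $\gamma(x)$, then $\sigma_x(y+z)/\sigma_x(y)\to e^{\gamma(x)z}$ locally uniformly in $z$ (de Haan and Ferreira, 2006, Chapter 1). Hence $\log\sigma_x(y)=\gamma(x)y+o(y)$. Assumption 2 below is a uniform version of these consequences.

## 3 The tail framework

### 3.1 Assumptions

Theorems 2 and 3 use the following assumptions. The constants are $B\ge1$, $y_0\ge0$, $s_T,s_Y>0$, $\nu\in[0,1]$ and $\rho\in(0,\infty]$.

**Assumption 1 (Design).** $X$ takes values in $[0,1]^d$ and has a density between $1/B$ and $B$.

**Assumption 2 (Regular tail).** Each $\Lambda(\cdot\mid x)$ is continuous and strictly increasing to infinity on $[1,\tau_R)$, with $\Lambda(1\mid x)\le y_0$ and $U_x(y_0)\le B$. For $y,y'\ge y_0$ with $|y-y'|\le1$,
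$$\sigma_x(y')\le B\sigma_x(y),\qquad |\log\sigma_x(y)-\gamma(x)y|\le L(y).$$
Here $|\gamma(x)|\le B$, and $L$ is a fixed nondecreasing function with $L(y)=o(y)$.

**Assumption 3 (Smooth treatment tail).** For $1\le t<\tau_R$,
$$\|\Lambda(t\mid\cdot)\|_{C^{s_T}}\le B\{1+\min_x\Lambda(t\mid x)\}^B .$$

**Assumption 4 (Linearity and unconfoundedness in the tail).** There is $f(x,t)=\alpha(x)+\beta(x)t$, with $\|\alpha\|_{C^{s_Y}},\|\beta\|_{C^{s_Y}}\le B$, such that for $t\ge U_x(y_0)$,
$$|m(x,t)-f(x,t)|+|\mu_x(t)-f(x,t)|\le Bt^\nu S(t\mid x)^\rho .$$
If $\rho=\infty$, every power with exponent $\rho$ is read as zero.

**Assumption 5 (Noise).** For $t\ge U_x(y_0)$, the error $\varepsilon=Y-m(X,T)$ satisfies
$$\mathbb E[\varepsilon^2\mid X=x,T=t]\ge t^{2\nu}/B,\qquad \mathbb E[\varepsilon^4\mid X=x,T=t]\le Bt^{4\nu}.$$

Additive noise has $\nu=0$, and dose-proportional noise has $\nu=1$. Assumptions 2 and 3 cover Gaussian location–scale models and Pareto tails with a varying index, when the parameters are smooth in $x$. Assumption 4 quantifies Assumption 2 and equation (4) of Bodik (2024). Thus we impose tail linearity given $X$, whereas his Assumption 4 imposes it given the GPD parameters.

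Put $\vartheta=(\mathbb E\alpha(X),\mathbb E\beta(X))^\top$ and $\omega=\mathbb E\beta(X)$. If $\tau_R=\infty$, then $\mu(t)/t\to\omega$. So $\omega$ equals the extreme treatment effect $\lim_{t\to\infty}\{\mu(t+1)-\mu(t)\}$ whenever that limit exists.

### 3.2 The smoothness condition

Let $s=s_T+s_Y$ and $\chi=(1-\nu)\sup_x\gamma(x)_+$. Thus $\chi=0$ if $\gamma(x)\le0$ everywhere or if $\nu=1$. Our condition is
$$\begin{cases}\big(1+\frac1{2\rho}\big)s_T+s_Y>\frac d2&\text{if }\chi=0,\\[3pt] s_Y>\frac{d\chi}{2\rho}+\big(\frac d2-s_T\big)_+&\text{if }\chi>0.\end{cases}\tag{S}$$

The idea behind the first line is as follows. With $k$ exceedances we can resolve $x$ to scale $h\approx k^{-1/d}$. This leaves a bias $h^s$, which is below $k^{-1/2}$ only when $s>d/2$. A lower threshold resolves finer scales but has a larger model error. Refitting its residuals at the higher threshold multiplies that error by $h^{s_T}$. Repeating this step leads to (S).

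## 4 Inference and estimation

### 4.1 Consistency under first-order conditions

This subsection does not use Assumptions 1–5. Let $w(t)=1+|t|$. Partition $\mathbb R^d$ into dyadic cubes of side $h$, where $h\to0$ and $nh^d\to\infty$.

Suppose the cube containing $x$ holds $N$ observations. Let $\tilde\beta(x)$ be the mean of $Y_i/w(T_i)$ over the $\lceil\sqrt N\rceil$ of them with the largest doses. Ties are broken by index, and $\tilde\beta(x)=0$ if $N=0$. Put $\tilde\omega=n^{-1}\sum_i\tilde\beta(X_i)$.

**Theorem 1 (Consistency).** Let $X$ have any law, and let $\mathbb E[Y^2\mid X=x,T=t]+\mu_x(t)^2\le Bw(t)^2$. Suppose that for almost every $x$ there is $\bar\beta(x)$ with
$$\lim_{(x',t)\to(x,\tau_R)}\frac{m(x',t)}{w(t)}=\lim_{t\to\tau_R}\frac{\mu_x(t)}{w(t)}=\bar\beta(x).$$
Then $\tilde\beta(x)\to\bar\beta(x)$ in probability for almost every $x$, and $\tilde\omega\to\mathbb E\bar\beta(X)$ in probability. For every sequence $t_n\uparrow\tau_R$,
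$$\sup_{t_n\le t<\tau_R}\frac{|\tilde\omega\,w(t)-\mu(t)|}{w(t)}\xrightarrow{P}0 .$$

### 4.2 A procedure with several thresholds

Choose integers $J\ge0$ and $b\ge1$, and dyadic lengths $h_0\ge\dots\ge h_J$. Put
$$k=b^2h_0^{-d},\qquad p_j=\frac{b^2}{nh_j^d},\qquad p=p_0=\frac kn .$$
A *cell of level $j$* is a cube in the dyadic partition of $[0,1]^d$ with side $h_j$. Level $j$ uses doses with exceedance probability of order $p_j$, so level $0$ is the most extreme. Split the sample into folds $0,\dots,J+1$ of size $n'=\lfloor n/(J+2)\rfloor$.

**Step 1: thresholds.** For a cell $Q$ of level $j$, consider the observations of fold $j$ with $X_i\in Q$. Let $v_Q$ be their $b^2$-th largest dose and $u_Q$ their $(3b^2+1)$-th largest. The $2b^2$ observations strictly between, kept in their original order, form the *window* of $Q$. Define
$$z_Q(t)=\frac{t-u_Q}{v_Q-u_Q},\qquad \phi_Q(x,t)=c_0\,\psi\Big(\frac{x-x_Q}{h_j}\Big)\otimes(1,z_Q(t))^\top .$$
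Here $x_Q$ is the lower corner of $Q$, and $\psi$ lists the monomials of degree at most $\lceil\max(s_T,s_Y)\rceil$, starting with $1$. The constant $c_0$ ensures $|\phi_Q|\le1$ on $Q\times[u_Q,v_Q]$. Write $\phi_i=\phi_Q(X_i,T_i)$.

**Step 2: successive fits.** Start from $\hat f_{J+1}=0$ and take $j=J,\dots,0$ in turn. In each cell of level $j$, divide the window into $2b$ batches of size $b$. With $\theta_0=0$, compute
$$\theta_l=\theta_{l-1}+\frac1b\sum_{i\in\text{batch }l}\phi_i\{Y_i-\hat f_{j+1}(X_i,T_i)-\phi_i^\top\theta_{l-1}\},\qquad \bar\theta=\frac1b\sum_{l=b+1}^{2b}\theta_{l-1}.$$
Set $\hat f_j=\hat f_{j+1}+\phi_Q^\top\bar\theta$ on $Q\times\mathbb R$.

**Step 3: averaging.** Write $\hat f_0(x,t)=\hat\alpha(x)+\hat\beta(x)t$. Let $\hat\vartheta$ be the mean of $(\hat\alpha(X_i),\hat\beta(X_i))^\top$ over fold $J+1$. Return $\hat\omega=\hat\vartheta_2$ and $\hat\mu(t)=\hat\vartheta_1+\hat\vartheta_2t$.

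**Bootstrap.** For a cell $Q$ of level $0$, define the matrix $F_Q(x)$ by $\phi_Q(x,t)^\top=(1,t)F_Q(x)$. Let $\hat F_Q$ be the mean of $F_Q(X_i)1\{X_i\in Q\}$ over fold $J+1$. Let $\hat G_Q$ be the mean of $\phi_i\phi_i^\top$ over the window, and let $I_Q$ index its last $b$ batches. The estimated contribution of observation $i$ is
$$\hat\xi_i=\begin{cases}b^{-2}\hat F_Q\hat G_Q^{-1}\phi_i\{Y_i-\hat f_0(X_i,T_i)\},&i\in I_Q,\\ \{(\hat\alpha(X_i),\hat\beta(X_i))^\top-\hat\vartheta\}/n',&i\text{ in fold }J+1,\\ 0,&\text{otherwise.}\end{cases}$$
Draw $n$ of these vectors with replacement, and let $W^*$ be their sum minus $\sum_i\hat\xi_i$. For $a\in\mathbb R^2$ put $\hat s(a)^2=\sum_i(a^\top\hat\xi_i)^2$. For a set $A$ of nonzero vectors, let $\hat q_A$ be the bootstrap $(1-\delta)$-quantile of $\sup_{a\in A}|a^\top W^*|/\hat s(a)$. Undefined quantities are set to zero.

### 4.3 Rates and confidence bands

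Let $\tau(x)=U_x(\log(1/p))$, $\sigma(x)=\sigma_x(\log(1/p))$ and $t_n=\sup_x\tau(x)$. Define
$$N(a)^2=\mathbb E\Big[\tau(X)^{2\nu}\Big\{a_1^2+\frac{(a_2-a_1\tau(X))^2}{\sigma(X)^2}\Big\}\Big],\qquad r(a)^2=\frac{N(a)^2}k+\frac{|a|^2}n .$$
Put $k_*=n^{2\rho/(1+2\rho)}$, with $k_*=n$ if $\rho=\infty$.

**Theorem 2 (Rates and bootstrap).** Let Assumptions 1–5 and (S) hold, and let $c_*>0$ be a sufficiently small constant. Take any $k_n\le c_*k_*$ with $k_n=k_*n^{-o(1)}$, and use the tuning of Appendix A.2, for which $k\asymp k_n$.

**(i)** Uniformly over the laws that satisfy the assumptions with the same constants and the same $\chi$,
$$\frac{|\hat\omega-\omega|}{r(0,1)}+\sup_{t_n\le t<\tau_R}\frac{|\hat\mu(t)-\mu(t)|}{r(1,t)}=O_P(1).$$
Moreover, $\max_iT_i>t_n$ with probability tending to one.

**(ii)** Suppose also that $k_n=o(k_*)$ or $\rho=\infty$. Then $(\hat\omega-\omega)/\hat s(0,1)$ is asymptotically standard normal. With $A=\{(0,1)\}$, the interval $\hat\omega\pm\hat q_A\hat s(0,1)$ has limiting coverage $1-\delta$. For any nonempty deterministic sets $\mathcal T_n\subseteq[t_n,\tau_R)$, with $A=\{(1,t):t\in\mathcal T_n\}$,
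$$\mathbb P\big(|\hat\mu(t)-\mu(t)|\le\hat q_A\,\hat s(1,t)\ \text{ for all }t\in\mathcal T_n\big)\to1-\delta .$$

**(iii)** Fix $x^\star$. Even without (S), the conclusions of (ii) hold for $\hat\beta(x^\star)$ and $\hat f_0(x^\star,t)$ as estimators of $\beta(x^\star)$ and $\mu_{x^\star}(t)$. Here we use the pointwise tuning of Appendix A.2, keep only the contributions from $I_Q$ for the cell $Q\ni x^\star$, and replace $\hat F_Q$ by $F_Q(x^\star)$.

**Remark 1.** Assumption 4 remains true when $\rho$ is decreased. If $\chi=0$, condition (S) holds for all small enough $\rho$. So Theorem 2 gives valid bands in every dimension and for any positive smoothness. At the other extreme, $\rho=\infty$ and $k\asymp n$ give a fixed threshold and a root-$n$ rate for $\hat\omega$.

### 4.4 Optimality

Fix $\rho<\infty$ and $\gamma>-\rho$. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–5 with $\gamma(x)\equiv\gamma$ and $L\equiv B$, where $B$ is sufficiently large. Put
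$$r_n=n^{-(\rho+\gamma-\nu\gamma_+)/(1+2\rho)}(\log n)^{\nu1\{\gamma=0\}}+n^{-1/2}.$$

**Theorem 3 (Minimax rate and sharp threshold).**

**(i)** For some $c>0$,
$$\liminf_n\ \inf_{\check\omega}\ \sup_{\mathcal P}\ \mathbb P(|\check\omega-\omega|\ge cr_n)>0,\tag{1}$$
where the infimum is over all estimators. Under (S), the choice $k_n=c_*k_*$ gives $\hat\omega-\omega=O_P(r_n)$ uniformly over $\mathcal P$.

**(ii)** Suppose that $\gamma\ge0$, $\chi=0$ and $(1+\frac1{2\rho})s_T+s_Y<\frac d2$. Then (1) holds with $r_n$ replaced by
$$\frac{n^{-2s/D}}{\log n},\qquad D=d+2s+\frac{s+s_Y}\rho .$$
This exceeds $r_n$ by a positive power of $n$.

For additive noise the exponent in (i) is $\min\{(\rho+\gamma)/(1+2\rho),1/2\}$. It reaches $1/2$ at $\gamma=1/2$, where the variance of the dose becomes infinite.

## 5 Illustration

**A hidden confounder and a dose of infinite variance.** Let $S(t\mid x)=c(x)t^{-2}$ for $t\ge1$, with $1/2\le c(x)\le1$. Let
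$$Y(t)=\alpha(X)+\beta(X)t+H+tZ.$$
Here $c,\alpha,\beta$ are Lipschitz, $H$ is bounded and may depend on $(X,T)$, and $Z$ is an independent standard normal variable. For uniform $X$, the assumptions hold with $\nu=1$ and $\gamma=\rho=1/2$.

The rate $n^{-1/4}$ is attained for $d\le5$, whereas the condition $s>d/2$ would allow only $d\le3$. For $d\ge7$, no estimator attains this rate over $\mathcal P$.

**Why Theorem 1 uses ratios.** Let $T$ be standard exponential, with no confounders, and let $Y(t)=t+\sin(2\pi t)+Z$. Then $\mu(t)\sim t$ and $\mu(t+1)-\mu(t)=1$. The population least squares slope above a threshold $u$ is $1+\operatorname{Cov}(T,\sin2\pi(u+T))$. This oscillates in $u$ with amplitude $2\pi/(1+4\pi^2)$. First-order linearity therefore does not make least squares consistent, while Theorem 1 applies.

## 6 Conclusion and future work

Extreme treatment effects can be estimated at the minimax rate, with simultaneous confidence bands, under nonparametric confounding. Moderately large doses carry information that lowers the smoothness required.

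We have not settled the boundary case of (S), the exact rate below the threshold, or the sharp condition when $\chi>0$ or $\gamma<0$. The tuning uses $\rho$, $\chi$, $s_T$ and $s_Y$, so adaptation is also open. We have not tried to optimize constants.

## Appendix A: Consistency, rates and the bootstrap

### A.1 Proof of Theorem 1

Let $Q$ be the cube containing $x$. By differentiation of measures along dyadic cubes, for almost every $x$ we have $\liminf P(Q)/h^d>0$ and
$$\mathbb P(T>t\mid X\in Q)\to S(t\mid x)>0\quad\text{for all rational }t<\tau_R.$$
Hence $N\to\infty$ in probability. For each such $t$, all selected doses exceed $t$ with probability tending to one.

Given all the $(X_i,T_i)$, the mean of $\tilde\beta(x)$ therefore tends to $\bar\beta(x)$ in probability, and its variance is at most $B/\sqrt N$. Since $\mathbb E\tilde\beta(x)^2\le B$, we get $\tilde\beta(x)\to\bar\beta(x)$ in $L^1$.

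Conditioning on $X_1=x$ adds one point to $Q$ and does not affect this argument. Dominated convergence gives $\mathbb E|\tilde\beta(X_1)-\bar\beta(X_1)|\to0$, and the same holds uniformly in the index $i$. Thus $\tilde\omega\to\mathbb E\bar\beta(X)$. Finally, $\mu(t)/w(t)\to\mathbb E\bar\beta(X)$ by dominated convergence. ∎

### A.2 Tuning

We take $J$ fixed, with $J=0$ if $\chi>0$. For some $c>0$ and all large $n$, we require
$$b\ge n^c,\qquad h_0\le n^{-c},\qquad p_J\le c_*,\qquad p^{-\chi}h_J^{s_Y}+p_J^\rho\le n^{-c},\tag{2}$$
$$p^{-\chi}h_J^{s}+\sum_{j=1}^Jh_{j-1}^{s_T}p_j^\rho\le n^{-c}k^{-1/2}.\tag{3}$$

Let $b=\lfloor k_n^\eta\rfloor$ for a small $\eta>0$. Let $h_0$ be the smallest dyadic length with $b^2h_0^{-d}\le k_n$. Then $k\asymp k_n$ and $h_0\asymp k^{-\kappa_0/d}$, where $\kappa_0=1-2\eta$. Also
$$p^\rho\le k^{-1/2},\qquad p^{-\chi}=k^{\chi/(2\rho)}n^{o(1)}.$$
In the setting of Theorem 2(ii), $p^\rho=o(k^{-1/2})$.

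If $\chi>0$ or $s>d/2$, take $J=0$. Then $s_Y/d>\chi/(2\rho)$ and $s/d>1/2+\chi/(2\rho)$, so (2) and (3) hold for small $\eta$.

Otherwise put $\kappa^*=d/(2s)\ge1$. Condition (S) says that $\rho(\kappa^*-1)<s_T\kappa^*/d$, and the right side equals $s_T/(2s)<1/2$. So we can choose $\eta$ and $\bar\kappa>\kappa^*$ with
$$\rho(\bar\kappa-\kappa_0)<s_T\bar\kappa/d<1/2 .$$
The affine function $\kappa\mapsto s_T\kappa/d-\rho(\kappa-\kappa_0)$ is positive at both ends of $[\kappa_0,\bar\kappa]$. A fine enough grid $\kappa_0<\dots<\kappa_J=\bar\kappa$ therefore satisfies $\rho(\kappa_j-\kappa_0)<s_T\kappa_{j-1}/d$ for all $j\ge1$.

Take $h_j\asymp k^{-\kappa_j/d}$. Then $p_j^\rho\le Ck^{-1/2+\rho(\kappa_j-\kappa_0)}$ and $s\kappa_J/d>1/2$. This gives (2) and (3).

The *pointwise tuning* has $J=0$ and satisfies (2) together with
$$b\,(p^{-\chi}h_0^{s_Y}+p^\rho)\le n^{-c}.\tag{4}$$
It always exists: take $p\asymp n^{-\eta'}$ and $b\asymp n^\eta$, with $\eta'$ small and $\eta$ much smaller.

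### A.3 Three lemmas

From now on (2) holds. The constants $c,C$ and the factors $n^{o(1)}$ are uniform over the laws in Theorem 2(i).

For a cell $Q$ of level $j$, put
$$y_Q=\log\frac{n'P(Q)}{3b^2}=\log\frac1{p_j}+O(1).$$
For small $c_*$ and large $n$, we have $y_0+2\le y_Q\le\log n$.

Let $P_Q$ be the law of an observation given $X\in Q$ and $u_Q<T<v_Q$, with the endpoints treated as constants. Put $G_Q=\int\phi_Q\phi_Q^\top dP_Q$ and
$$M_Q(x)=\frac{\mathbb E[(1,z_Q(T))^\top(1,z_Q(T))\,1\{u_Q<T<v_Q\}\mid X=x]}{\mathbb P(u_Q<T<v_Q\mid X\in Q)}.$$
For an affine function $\ell$, define its coordinates $[\ell]_Q\in\mathbb R^2$ by $\ell(t)=u_Q^\nu(1,z_Q(t))[\ell]_Q$.

**Lemma 1 (Windows).** With probability tending to one, the following hold for all cells $Q$ and all $x\in Q$. We abbreviate $u_Q,v_Q,y_Q$ to $u,v,y$.

(a) $U_x(y-\frac15)\le u\le U_x(y+\frac15)$ and $U_x(y+\frac45)\le v\le U_x(y+\frac65)$. Also $v-u\asymp\sigma_x(y)$ and $1\le u\le v\le Cu$.

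(b) The eigenvalues of $M_Q(x)$ and $G_Q$ lie in $[c,C]$. The $C^{s_T}(Q)$ norms of $M_Q$ and $M_Q^{-1}$ are at most $n^{o(1)}$.

(c) $u^{1-\nu}\le n^{o(1)}p^{-\chi}$. If $\chi=0$ and $Q'\subseteq Q$ is a cell of a finer level, then $|[\ell]_Q|\le n^{o(1)}|[\ell]_{Q'}|$ for every affine $\ell$.

*Proof.* (a) Let $S_Q(t)=\mathbb P(T>t\mid X\in Q)$. Apply Chernoff's bound to the binomial exceedance counts. With probability at least $1-Cne^{-cb^2}$, both $e^yS_Q(u)$ and $3e^yS_Q(v)$ lie in $[0.99,1.01]$ for every cell.

For $t\in[u,v]$ we then have $S_Q(t)\ge1/n$, so $\min_x\Lambda(t\mid x)\le\log n$. Assumption 3 gives
$$\|\Lambda(t\mid\cdot)\|_{C^{s_T}}\le C(\log n)^B.\tag{5}$$
Since $h_0\le n^{-c}$, the oscillation of $\Lambda(t\mid\cdot)$ on $Q$ is $o(1)$. Thus $\Lambda(u\mid x)$ and $\Lambda(v\mid x)$ are within $1/20$ of $y$ and $y+\log3$, respectively. This locates $u$ and $v$.

Neighbouring spacings are comparable, so $v-u\asymp\sigma_x(y)$. Also $\sigma_x(y)\le B\sigma_x(y-\frac25)\le BU_x(y-\frac15)\le Bu$.

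(b) Given $X=x$, the interval $(u,v)$ has probability of order $e^{-y}$. It contains the intervals $[U_x(y+\frac15),U_x(y+\frac25)]$ and $[U_x(y+\frac35),U_x(y+\frac45)]$. Each has probability of the same order, and they are at least $c(v-u)$ apart. This bounds the eigenvalues of $M_Q(x)$. The bounds for $G_Q=c_0^2\,\mathbb E[\psi\psi^\top\otimes M_Q(X)\mid X\in Q]$ follow from Assumption 1.

For $i=0,1,2$, integration by parts gives
$$\mathbb E[z_Q(T)^i1\{u<T<v\}\mid X=x]=1\{i=0\}S(u\mid x)-S(v\mid x)+\int_u^vS(t\mid x)\,d(z_Q(t)^i).$$
On $Q$, the function $e^yS(t\mid\cdot)=\exp\{y-\Lambda(t\mid\cdot)\}$ has a bounded exponent. By (5) and the chain rule, its $C^{s_T}(Q)$ norm is at most a power of $\log n$. The same follows for $M_Q$, and then for $M_Q^{-1}$ by the eigenvalue bound.

(c) Write $\gamma=\gamma(x)$. Assumption 2 gives $\sigma_x(z)=e^{\gamma z}n^{o(1)}$ for $y_0\le z\le2\log n$. The quantile $U_x(y)$ is at least $\max\{1,\sigma_x(y-\frac15)\}$, and at most $B$ plus a sum of $O(\log n)$ spacings. Hence $u=e^{\gamma_+y}n^{o(1)}$, which proves the first claim.

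Now take $x\in Q'$, and let primes denote quantities of $Q'$. We have $y'\le y$. Summing spacings again gives
$$\frac{|t-u'|}{v'-u'}\le n^{o(1)}e^{\gamma_+(y-y')}\quad\text{for }t\in[u,v].$$
Therefore
$$|[\ell]_Q|\le n^{o(1)}(u'/u)^\nu e^{\gamma_+(y-y')}|[\ell]_{Q'}|\le n^{o(1)}e^{(1-\nu)\gamma_+(y-y')}|[\ell]_{Q'}|.$$
The last exponent vanishes when $\chi=0$. ∎

We now condition on the cell labels in folds $0,\dots,J$, on all $u_Q,v_Q$, and on the index sets of the windows. Fix any sequence of such values in the event of Lemma 1. The window observations are then independent, with law $P_Q$ in cell $Q$, and fold $J+1$ is unaffected. All expectations in the rest of Appendix A are conditional. Limits proved along every such sequence also hold unconditionally.

**Lemma 2 (Local fit).** Let $(\phi_i,\mathsf y_i)$ be i.i.d., with $|\phi_i|\le1$ and $G=\mathbb E\phi_i\phi_i^\top\succeq cI$. Put $\theta^*=G^{-1}\mathbb E\phi_i\mathsf y_i$ and $\varsigma^2=\mathbb E(\mathsf y_i-\phi_i^\top\theta^*)^2$. The recursion of Step 2 with responses $\mathsf y_i$ satisfies $|\mathbb E\bar\theta-\theta^*|\le e^{-cb}|\theta^*|$ and
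$$\Big\|\bar\theta-\theta^*-b^{-2}G^{-1}\sum_{i>b^2}\phi_i(\mathsf y_i-\phi_i^\top\theta^*)\Big\|_{L^2}\le C\big(\varsigma b^{-3/2}+e^{-cb/2}|\theta^*|\big).$$

*Proof.* Let $G_l$ and $\eta_l$ be the means of $\phi_i\phi_i^\top$ and $\phi_i(\mathsf y_i-\phi_i^\top\theta^*)$ over batch $l$. Then $d_l=\theta_l-\theta^*$ satisfies $d_l=(I-G_l)d_{l-1}+\eta_l$. Thus $\mathbb Ed_l=-(I-G)^l\theta^*$, which gives the first claim.

Since $0\preceq G_l\preceq I$, we have $\mathbb E(I-G_l)^2\preceq I-G$. Hence
$$\|d_l\|_{L^2}\le\sqrt{1-c}\,\|d_{l-1}\|_{L^2}+\varsigma b^{-1/2}.$$
For $l\ge b$ this gives $\|d_l\|_{L^2}\le K:=C(\varsigma b^{-1/2}+e^{-cb/2}|\theta^*|)$. Summing the recursion over $b<l\le2b$ yields
$$bG(\bar\theta-\theta^*)=\sum_l\eta_l-\sum_l(G_l-G)d_{l-1}-(d_{2b}-d_b).$$
The middle sum consists of $b$ martingale differences, each with second moment at most $K^2/b$. So the last two terms have total $L^2$ norm at most $3K$. ∎

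Call $g(x,t)$ a *line field* if it is affine in $t$ with bounded coefficients. On each cell $Q$ of level $j$, let $\Pi_jg$ be the $L^2(P_Q)$ projection of a function $g$ onto the span of $\phi_Q$. Extended to all $t$, it is a line field. For a possibly random function $g$, put
$$\|g\|_j=\max_{Q\text{ of level }j}\ \sup_{x\in Q,\ u_Q\le t\le v_Q}u_Q^{-\nu}\|g(x,t)\|_{L^2}.$$
Lemma 1 gives $\|\Pi_jg\|_j\le C\|g\|_j$. For line fields and $j<J$, it also gives
$$\|g\|_j\le n^{o(1)}\|g\|_{j+1}.\tag{6}$$

Fix $a\in\mathbb R^2$. For a line field $g=g_1(x)+g_2(x)t$ and a cell $Q$ of level $0$, define
$$\Psi_Q(g)=\int_Q(a_1g_1+a_2g_2)\,dP_X=\int_QA_Q^\top[g(x,\cdot)]_Q\,dP_X(x),$$
where
$$A_Q=u_Q^\nu\Big(a_1,\ \frac{a_2-a_1u_Q}{v_Q-u_Q}\Big)^\top.$$
Put $\Psi=\sum_Q\Psi_Q$.

Since $y_Q=\log(1/p)+O(1)$, for $x\in Q$ we have $u_Q\asymp\tau(x)$, $v_Q-u_Q\asymp\sigma(x)$ and $|u_Q-\tau(x)|\le C\sigma(x)$. Hence $\sum_QP(Q)|A_Q|^2\asymp N(a)^2$, and so
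$$\sum_QP(Q)|A_Q|\le CN(a),\qquad b^{-2}\sum_QP(Q)^2|A_Q|^2\asymp\frac{N(a)^2}k.\tag{7}$$

Let $\Gamma_j=(I-\Pi_0)\cdots(I-\Pi_j)$ and $\Gamma_{-1}=I$. The next lemma shows that the damping of an error is governed by the finest level through which it passes.

**Lemma 3 (Damping).** For $0\le j\le J$, every cell $Q$ of level $0$ and every possibly random line field $g$,
$$\|\Psi_Q(\Gamma_jg)\|_{L^2}\le n^{o(1)}h_j^{s_T}P(Q)\,|A_Q|\,\|g\|_j .$$

*Proof.* By scaling, take $|A_Q|=1$. We prove by induction that
$$\Psi_Q(\Gamma_jg)=\sum_{Q'\subseteq Q\text{ of level }j}\ \int_{Q'}V_j(x)^\top[g(x,\cdot)]_{Q'}\,dP_X(x),\tag{8}$$
where $V_j$ is deterministic, $\|V_j\|_{C^{s_T}(Q')}\le n^{o(1)}$ and $\sup|V_j|\le n^{o(1)}h_j^{s_T}$. Minkowski's inequality then proves the lemma.

First express $\Psi_Q\circ\Gamma_{j-1}$ in the coordinates of a cell $Q'$ of level $j$, with weight function $V$. For $j=0$ we have $V=A_Q$. For $j\ge1$, $V$ is $V_{j-1}$ multiplied by a constant matrix, whose norm is at most $n^{o(1)}$ by Lemma 1(c). In both cases $\|V\|_{C^{s_T}(Q')}\le n^{o(1)}$.

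Write $M=M_{Q'}$. In these coordinates, $\Pi_j$ is the orthogonal projection onto $\mathbb R^2$-valued polynomials for the inner product $\langle g,g'\rangle=\int_{Q'}g^\top Mg'\,dP_X$. Therefore
$$\int_{Q'}V^\top(I-\Pi_j)g\,dP_X=\langle(I-\Pi_j)M^{-1}V,\,g\rangle .$$
So (8) holds with $V_j=M(I-\Pi_j)M^{-1}V$.

Let $E$ be $M^{-1}V$ minus its Taylor polynomial of degree $\lceil s_T\rceil-1$ at $x_{Q'}$. By Lemma 1(b), $\|E\|_{C^{s_T}(Q')}\le n^{o(1)}$ and $\sup|E|\le n^{o(1)}h_j^{s_T}$. The function $\Pi_jE$ is a polynomial in $(x-x_{Q'})/h_j$ with coefficients at most $C\sup|E|$. It therefore satisfies the same two bounds, and so does $V_j=M(E-\Pi_jE)$. ∎

### A.4 Proof of Theorem 2(i)

**The error recursion.** Put $R=m-f$, $e_j=f-\hat f_j$ and $g_j=(I-\Pi_j)(e_{j+1}+R)$. Apply Lemma 2 at level $j$, conditionally on $\hat f_{j+1}$. The responses are $(e_{j+1}+R)(X_i,T_i)+\varepsilon_i$, so $\phi_Q^\top\theta^*=\Pi_j(e_{j+1}+R)$. With $Z_j=\phi_Q^\top(\bar\theta-\theta^*)$ on each cell,
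$$e_j=(I-\Pi_j)e_{j+1}-\Pi_jR-Z_j=g_j-R-Z_j.\tag{9}$$
Lemma 2 and Assumption 5 give
$$\|Z_j\|_j\le\frac Cb(1+\|g_j\|_j)+Ce^{-cb}\|e_{j+1}+R\|_j,\qquad \|\mathbb EZ_j\|_j\le Ce^{-cb}\|e_{j+1}+R\|_j .$$
Assumption 4, Taylor's theorem and Lemma 1(c) give
$$\|R\|_j\le Cp_j^\rho,\qquad \|f\|_J\le n^{o(1)}p^{-\chi},\qquad \|(I-\Pi_J)f\|_J\le n^{o(1)}p^{-\chi}h_J^{s_Y}.$$
Start from $e_{J+1}=f$ and use downward induction with (2), (6) and (9). As $J$ is fixed, for some $c>0$ we obtain
$$\|g_j\|_j+\|e_j\|_j\le n^{-c},\qquad \|Z_j\|_j\le C/b,\qquad \|\mathbb EZ_j\|_j\le e^{-n^c}.\tag{10}$$

Iterating (9) gives
$$-\Psi(e_0)=-\Psi(\Gamma_Jf)+\sum_{j=0}^J\Psi(\Gamma_{j-1}\Pi_jR)+\sum_{j=0}^J\Psi(\Gamma_{j-1}Z_j).$$

**Deterministic terms.** Since $\Gamma_Jf=\Gamma_J(I-\Pi_J)f$, Lemma 3 and (7) give
$$|\Psi(\Gamma_Jf)|\le n^{o(1)}p^{-\chi}h_J^sN(a).$$
For $j\ge1$, Lemma 3 and (6) give
$$|\Psi(\Gamma_{j-1}\Pi_jR)|\le n^{o(1)}h_{j-1}^{s_T}p_j^\rho N(a).$$
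By (3), all these terms are $o(N(a)/\sqrt k)$. The remaining term satisfies $|\Psi(\Pi_0R)|\le Cp^\rho N(a)$.

**Noise from levels $j\ge1$.** The partitions are nested, so the variables $\Psi_Q(\Gamma_{j-1}Z_j)$ are independent across cells $Q$ of level $0$. Their means are negligible by (10). By Lemma 3, (6) and (7), their variances sum to at most
$$n^{o(1)}h_{j-1}^{2s_T}N(a)^2/k=o(N(a)^2/k).$$

**Noise from level $0$.** Given $\hat f_1$, the vectors $\phi_ig_0(X_i,T_i)$ are independent and centred. So Lemma 2 and (10) give, on each cell,
$$Z_0=b^{-2}\phi_Q^\top G_Q^{-1}\sum_{i\in I_Q}\phi_i\varepsilon_i+Z',\qquad \|Z'\|_0=o(1/b),\qquad \mathbb EZ'=\mathbb EZ_0.\tag{11}$$
Independence across cells and (7) yield $\|\Psi(Z')\|_{L^2}=o(N(a)/\sqrt k)$.

**Averaging.** Replacing $\Psi(e_0)$ by its empirical version on fold $J+1$ costs at most $CN(a)\|e_0\|_0/\sqrt{n'}=o(N(a)/\sqrt k)$ in $L^2$.

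Let $\bar F_Q=\int_QF_Q\,dP_X$ and define
$$\xi_i=\begin{cases}b^{-2}\bar F_QG_Q^{-1}\phi_i\varepsilon_i,&i\in I_Q,\\ \{(\alpha(X_i),\beta(X_i))^\top-\vartheta\}/n',&i\text{ in fold }J+1,\\ 0,&\text{otherwise.}\end{cases}$$
These vectors are independent and centred. We have shown that, uniformly in $a$,
$$\Big\|a^\top\Big(\hat\vartheta-\vartheta-\sum_i\xi_i\Big)\Big\|_{L^2}\le N(a)\{Cp^\rho+o(k^{-1/2})\}.\tag{12}$$

Next, $F_Q(x)^\top a=c_0u_Q^{-\nu}\,\psi\otimes A_Q$. The first entry of $\psi$ is $1$, so $|\bar F_Q^\top a|\asymp P(Q)u_Q^{-\nu}|A_Q|$. Let $\Sigma=\sum_i\mathbb E\xi_i\xi_i^\top$. Assumption 5, Lemma 1(b) and (7) give
$$a^\top\Sigma a\asymp\frac{N(a)^2}k+\frac{\operatorname{Var}\{a_1\alpha(X)+a_2\beta(X)\}}n\le Cr(a)^2.\tag{13}$$
Apply (12) and (13) to two vectors that are orthonormal for the quadratic form $r^2$. This gives
$$\sup_{a\ne0}\frac{|a^\top(\hat\vartheta-\vartheta)|}{r(a)}=O_P(1).$$

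For $t\ge t_n$ we have $t\ge\tau(x)$ and $\sigma(x)\le C\tau(x)$, so $t^\nu\le CN(1,t)$. Assumption 4 therefore gives
$$|\mu(t)-\vartheta_1-\vartheta_2t|\le Bt^\nu p^\rho\le Cp^\rho N(1,t).\tag{14}$$
This proves the rate.

Finally, $\min_x\Lambda(t_n\mid x)=\log(1/p)$. By Assumption 3, $S(t_n\mid\cdot)\ge p/2$ on the level-$0$ cell containing a minimizer. Unconditionally, then, $n\mathbb P(T>t_n)\ge cb^2\to\infty$. ∎

### A.5 Bootstrap correctness: proof of Theorem 2(ii) and (iii)

**Normal limit.** Put $\zeta_i=\Sigma^{-1/2}\xi_i$. By Assumption 5, the window contributions satisfy
$$\sum_Q\sum_{i\in I_Q}\mathbb E(a^\top\xi_i)^4\le Cb^{-6}\sum_QP(Q)^4|A_Q|^4\le Cb^{-2}(a^\top\Sigma a)^2.$$
The vector $(\alpha(X),\beta(X))^\top-\vartheta$ is bounded and lies almost surely in the range of its covariance matrix. For a fixed law, fold $J+1$ therefore contributes $O(n^{-1})(a^\top\Sigma a)^2$, uniformly in $a$.

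Thus $\sum_i\mathbb E|\zeta_i|^4\to0$. It follows that
$$\sum_i\zeta_i\Rightarrow\mathcal N(0,I_2),\qquad \sum_i\zeta_i\zeta_i^\top\xrightarrow PI_2,\qquad \max_i|\zeta_i|\xrightarrow P0.\tag{15}$$
Since $p^\rho=o(k^{-1/2})$, (12) and (13) give $\Sigma^{-1/2}(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,I_2)$.

**Estimated contributions.** Put $w_Q=G_Q^{-1}\bar F_Q^\top a$ and $\hat w_Q=\hat G_Q^{-1}\hat F_Q^\top a$. We have $n'P(Q)\ge b^2\ge n^{2c}$. Bernstein's inequality and a union bound give $\max_Q|\hat w_Q-w_Q|/|w_Q|=o_P(1)$.

By (9), for $i\in I_Q$,
$$Y_i-\hat f_0(X_i,T_i)-\varepsilon_i=(g_0-Z_0)(X_i,T_i).$$
Here $g_0$ is independent of the window, and $|Z_0(X_i,T_i)|\le|\bar\theta-\theta^*|$. By (10) and Lemma 2, the right side has $L^2$ norm $o(u_Q^\nu)$, uniformly in $Q$. Hence
$$\sum_Q\sum_{i\in I_Q}\{a^\top(\hat\xi_i-\xi_i)\}^2=o_P\Big(b^{-2}\sum_Q|w_Q|^2u_Q^{2\nu}\Big)=o_P(a^\top\Sigma a).$$
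The corresponding sum over fold $J+1$ is $O_P(\{N(a)^2\|e_0\|_0^2+a^\top\Sigma a\}/n)$, which is also $o_P(a^\top\Sigma a)$.

Put $\hat\zeta_i=\Sigma^{-1/2}\hat\xi_i$ and let $a$ run over the two columns of $\Sigma^{-1/2}$. We get $\sum_i|\hat\zeta_i-\zeta_i|^2=o_P(1)$. So the last two statements of (15) hold for $\hat\zeta_i$, and $|\sum_i\hat\zeta_i|=o_P(\sqrt n)$.

It follows that $\hat s(a)^2/a^\top\Sigma a\to1$ in probability, uniformly in $a$. By Lindeberg's theorem, the bootstrap law of $\Sigma^{-1/2}W^*$ tends to $\mathcal N(0,I_2)$ in probability.

**Coverage.** Consider the seminorms
$$z\mapsto\sup_{a\in A}\frac{|a^\top\Sigma^{1/2}z|}{(a^\top\Sigma a)^{1/2}}.$$
Each has maximum $1$ on the unit circle. So every subsequence has a further subsequence converging locally uniformly to a nonzero seminorm. The value of such a seminorm at a standard normal vector has a continuous distribution function, strictly increasing on $(0,\infty)$.

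Along the further subsequence, the studentized supremum and its bootstrap version both converge to this law. The coverage therefore tends to $1-\delta$. By (13) and (14), replacing $\vartheta_1+\vartheta_2t$ by $\mu(t)$ changes the supremum by $o_P(1)$. This proves (ii).

**The conditional curve.** Now $J=0$, and (9) reads $e_0=(I-\Pi_0)f-\Pi_0R-Z_0$. By (4), the first two terms have $\|\cdot\|_0$ norm $o(1/b)$. The bounds (10) and (11) used only (2), so they still hold.

Let $Q\ni x^\star$. The error of $a_1\hat\alpha(x^\star)+a_2\hat\beta(x^\star)$ then equals
$$b^{-2}\sum_{i\in I_Q}a^\top F_Q(x^\star)G_Q^{-1}\phi_i\varepsilon_i,$$
up to a term that is $o(|A_Q|/b)$ in $L^2$. The sum has variance of order $|A_Q|^2/b^2$ and Lyapunov ratio $O(b^{-2})$.

For $a=(1,t)$ and $t\ge t_n$, the argument for (14) gives $|\mu_{x^\star}(t)-f(x^\star,t)|\le Cp^\rho|A_Q|=o(|A_Q|/b)$. The three preceding steps now apply to this single cell, with $F_Q(x^\star)$ in place of $\bar F_Q$ and $\hat F_Q$. This proves (iii). ∎

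## Appendix B: Proof of Theorem 3

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose $\omega$ is constant on each of two families of laws, with values $2\Delta$ apart. If some mixtures of their $n$-sample laws are within total variation distance $\upsilon$, then every estimator errs by at least $\Delta$ with probability at least $(1-\upsilon)/2$ under one of the laws. We bound $\upsilon$ through the Kullback–Leibler divergence, by Pinsker's inequality.

Under the *reference law*, $X$ is uniform and $T$ is independent of $X$. Its quantiles are $U(y)=1+\int_0^ye^{\gamma z}dz$, and its survival function is $S_0$. In all constructions the potential outcomes are independent of $T$ given $X$, so $\mu_x(t)=m(x,t)$.

### B.1 Part (i)

Let $y=(\log n)/(1+2\rho)$. On $\mathcal P$, with $k\asymp k_*$, we have $\sigma(x)\asymp e^{\gamma y}$ and $\tau(x)\asymp U(y)$. Hence
$$r(0,1)\asymp e^{-(\rho+\gamma)y}U(y)^\nu+n^{-1/2}\asymp r_n ,$$
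and Theorem 2(i) gives the upper bound.

For the lower bounds, take $Y(t)=m(X,t)+t^\nu Z$ with $Z$ standard normal. First let $m=x_1t$, and compare the covariate densities $1$ and $1+n^{-1/2}(x_1-\frac12)$. The divergence is at most $1/12$, and the values of $\omega$ differ by $n^{-1/2}/12$. This proves (1) if $\chi\ge1/2$, because then $r_n\asymp n^{-1/2}$.

Now let $\chi<1/2$, and define
$$\ell(t)=\begin{cases}U(y)^{\nu-1}\,t,&\gamma>0,\\ U(y)^\nu e^{-\gamma y}\{t-U(y)\},&\gamma\le0.\end{cases}$$
Under the reference law, compare $m=f=0$ with
$$f=ce^{-\rho y}\ell,\qquad m=f\,1\{t>U(y)\}.$$
The coefficients of $f$ are bounded, since $\rho+\gamma>0$.

Let $t=U(z)$ with $z\le y$. Then $|\ell(t)|/t^\nu$ is at most $1$ if $\gamma>0$, and at most $(1+y-z)^2e^{|\gamma|(y-z)}$ if $\gamma\le0$. Both bounds are at most $Ce^{\rho(y-z)}$, so Assumption 4 holds.

For $z>y$, the same ratio is at most $Ce^{\chi(z-y)}$ or $z-y$, respectively. Since $\chi<1/2$, the divergence is at most $Cc^2ne^{-(1+2\rho)y}=Cc^2$. The values of $\omega$ differ by a quantity of order $e^{-(\rho+\gamma)y}U(y)^\nu$. Taking $c$ small and combining the two comparisons proves (1). ∎

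### B.2 Part (ii)

The hypothesis is $2s+s_T/\rho<d$. It is equivalent to each of
$$\frac{2s}D<\frac\rho{1+2\rho},\qquad D<2\Big(d+\frac{s_Y}\rho\Big).\tag{16}$$
The first inequality gives the comparison with $r_n$.

**Construction.** Put
$$h=1/\lceil n^{2/D}\rceil,\qquad \pi=h^{s/\rho},\qquad \pi'=h^{s_Y/\rho},\qquad \kappa=c/\log n,$$
with $c$ small. For large $n$ we have $n^{-2}<\pi<\pi'/2$.

Let $\Phi\not\equiv0$ be smooth and supported inside the unit cube, with $|\Phi|\le1$ and $\int\Phi=0$. For signs $\lambda_Q$ indexed by the cubes of side $h$, define
$$\Phi_\lambda(x)=\sum_Q\lambda_Q\Phi\Big(\frac{x-x_Q}h\Big),\qquad g(t)=1\{S_0(t)\le\pi\}-1\{\pi<S_0(t)\le2\pi\},$$
$$A(x,t)=ch^{s_T}\Phi_\lambda(x)g(t),\qquad m_0(x,t)=\kappa h^{s_Y}\Phi_\lambda(x)\,t\,1\{S_0(t)\le\pi'\}.$$
The treatment and the outcome are thus perturbed above different thresholds.

Consider three families indexed by $\lambda$, all with uniform $X$ and $\alpha=0$. Densities are relative to the reference law.

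| Family | Density of $T$ given $X$ | $m$ | $\beta$ | $\omega$ |
|---|---|---|---|---|
| $0$ | $1$ | $m_0$ | $\kappa h^{s_Y}\Phi_\lambda$ | $0$ |
| $0'$ | $1+A$ | $0$ | $0$ | $0$ |
| $1$ | $1+A$ | $m_0(1-A)$ | $\kappa h^{s_Y}\Phi_\lambda-c\kappa h^s\Phi_\lambda^2$ | $-c\kappa h^s\int\Phi^2$ |

Since $\chi=0$, we have $t^{1-\nu}\le1+2\log n$ whenever $S_0(t)\ge n^{-2}$. At these doses $\kappa t\le Cct^\nu$, and we let $Y(t)\in\{-t^\nu,t^\nu\}$ have mean $m(x,t)$. At larger doses, let $Y(t)=m(x,t)\pm t^\nu$ with a fair sign.

**Membership in $\mathcal P$.** Under the density $1+A$,
$$S(t\mid x)=S_0(t)\{1+ch^{s_T}\Phi_\lambda(x)\bar g(t)\}\quad\text{for some }|\bar g|\le1 .$$
So $\Lambda(t\mid\cdot)+\log S_0(t)$ is uniformly $o(1)$ and has bounded $C^{s_T}$ norm. This gives $\sigma_x(y)\asymp e^{\gamma y}$, and Assumptions 2 and 3 follow.

The functions $\beta$ have bounded $C^{s_Y}$ norm. The remainder satisfies
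$$|m-\beta t|\le\begin{cases}0,&S_0(t)\le\pi,\\ 2\kappa\pi^\rho t,&\pi<S_0(t)\le\pi',\\ 2\kappa(\pi')^\rho t,&S_0(t)>\pi'.\end{cases}$$
Hence Assumption 4 holds. Assumptions 1 and 5 are immediate.

**Reduction to single cubes.** A dose with $S_0(t)<n^{-2}$ occurs in the sample with probability $O(1/n)$. At that cost in total variation, replace the outcomes at such doses by $\pm t^\nu$ with a fair sign.

Put $V=Y/T^\nu$ and $\bar m=m_0t^{-\nu}1\{S_0(t)\ge n^{-2}\}$. Extend the reference law by an independent fair sign $V$. The densities of $(X,T,V)$ in the three families are
$$1+V\bar m,\qquad 1+A,\qquad (1+A)\{1+V\bar m(1-A)\}=1+A+V\bar m(1-A^2).$$
On a cube $Q$ they have the form $1+\lambda_Qw_0$, $1+\lambda_Qw_{0'}$ and $1+\lambda_Qw_1$. The functions $w$ do not depend on $\lambda$ and are bounded by $1/2$.

Call an observation *active* if $S_0(T)\le\pi'$. Each $w$ vanishes on inactive observations. It has mean zero under the reference law conditioned on being active and in $Q$. In the $L^2$ norm of that conditional law,
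$$\|A\|^2\le2c^2h^{2s_T}\pi/\pi',\qquad \|\bar m\|^2\le Cc^2h^{2s_Y}.$$

Compare family $1$ with family $0$ if $\|A\|\le\|\bar m\|$, and with family $0'$ otherwise. This choice is the same for all cubes. Let $w$ belong to the chosen family. In both cases
$$\Theta:=\|w_1-w\|\max(\|w_1\|,\|w\|)\le4\|A\|\,\|\bar m\|.$$

Give the signs independent fair priors. The cube labels and activity indicators have the same law in all families and for all $\lambda$. Given these labels and indicators, the cubes are independent under each mixture.

**The divergence.** In a cube with $N$ active observations $O_1,\dots,O_N$, the mixture density is
$$q=\sum_{I\subseteq\{1,\dots,N\},\ |I|\text{ even}}\ \prod_{i\in I}w(O_i)\ \ge\ 2^{-N}.$$
The density $q_1$ is defined in the same way from $w_1$. Terms with different $I$ are orthogonal. By telescoping, the two products for a nonempty even $I$ differ by at most $N\Theta$ in norm. Hence
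$$\mathrm{KL}(q_1,q)\le2^N\|q_1-q\|^2\le2N(N-1)4^N\Theta^2 .$$

The count $N$ is binomial with mean $n\pi'h^d$, which is at most $1$ by (16). Therefore $\mathbb E[N(N-1)4^N]\le C(n\pi'h^d)^2$. Summing over the $h^{-d}$ cubes, the divergence between the two mixtures is at most
$$Cc^4\,h^{-d}(n\pi'h^d)^2\,h^{2s}\,\pi/\pi'=Cc^4n^2h^D\le Cc^4 .$$
The two values of $\omega$ differ by a quantity of order $h^s/\log n\asymp n^{-2s/D}/\log n$. Taking $c$ small completes the proof. ∎
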